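\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{EXAMPLE}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of the max-law of large numbers\\
for $\tau$-mixing high dimensional arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the max-weak law of large numbers of
\citet{Hill2025} for zero mean $\tau$-mixing arrays: $\max_{1\le i\le
k_n}|n^{-1}\sum_{t=1}^n x_{i,n,t}|$ tends to zero in $\mathcal{L}_1$ when
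$\ln(k_n)=o(n)$, and is $O_p(\sqrt{\ln(k_n)/n})$ when $\ln(k_n)=O(n)$. The proof
is one induction on the length of a block. It uses ordinary big and small blocks,
averaged over their position, and no concentration inequality. It covers the whole
range $1/\gamma_1+1/\gamma_2\le 1$ of memory and tail exponents, boundary
included, and an example shows that the range cannot be enlarged. A strong law
follows at no extra cost.
\end{abstract}

\section{Introduction}\label{sec:intro}

This article concerns the largest sample mean
\begin{equation}
\M_n:=\max_{1\le i\le k_n}\left|\frac1n\sum_{t=1}^n x_{i,n,t}\right|
\end{equation}
of a zero mean triangular array whose dimension $k_n$ may grow exponentially in
$n$. Nothing is assumed about dependence between coordinates. For serially
independent sub-exponential data, Bernstein's inequality and a union bound show
that $\M_n$ vanishes when $\ln(k_n)=o(n)$. The leading \textit{max-Weak Law of
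Large Numbers} (max-WLLN) in \citet[Theorem 2.2]{Hill2025} states that this
conclusion, and the rate $\sqrt{\ln(k_n)/n}$, survive under $\tau$-mixing. The
mixing coefficients are of order $\exp\{-bm^{\gamma_1}\}$, the tails are of order
$\exp\{-cu^{\gamma_2}\}$, and $1/\gamma:=1/\gamma_1+1/\gamma_2\le1$. Our purpose
is to prove that theorem simply and in full.

Hill's argument applies a log-exp bound to the Bernstein-type inequality of
\citet[Theorem 1]{MPR2011}. The latter has a long proof, which combines a
Cantor-type construction, dyadic induction, adaptive truncation and coupling. It
also assumes $\gamma<1$, whereas the max-WLLN assumes $\gamma\ge1$, and Hill's
proof uses each of these two conditions at a different step. One may lower the
exponents so as to apply the inequality with some $\gamma'<1$. Its term
$n\exp\{-Kx^{\gamma'}\}$, at a deviation $x\le n$ of the sum, then confines the
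union bound to $\ln(k_n)=O(n^{\gamma'})$. For bounded, geometrically strong mixing
data, which is formally the case $(\gamma_1,\gamma_2)=(1,\infty)$, \citet{MPR2009}
prove Bernstein inequalities with additional logarithmic factors. Such a factor
also appears in the moment and maximal inequalities that \citet[Section
3]{DKMW2026} deduce from them. We are not aware of an earlier argument that
reaches $\ln(k_n)=O(n)$ under Hill's assumptions.

We bound the even moments of the sum directly, using two devices. First, a sum is
a multiple of the average of its big-block sums over all positions of the blocks,
so the small blocks never have to be estimated. Second, we put an extra factor in
the induction hypothesis. Splitting an interval into shorter blocks improves that
factor by more than blocking and coupling cost. No Cantor set, truncation, Laplace
transform or covariance inequality is needed. Apart from textbook inequalities,
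the only input is the coupling property of $\tau$ for one real random variable
\citep[Lemma 5]{DP2004}.

Several ingredients are classical. Big and small blocks are due to
\citet{Bernstein1927}. Writing a dependent sum as a weighted average of better
behaved sums goes back to \citet[Section 5]{Hoeffding1963}; see also
\citet{Janson2004}. Even moments of symmetric sums are compared term by term as in
the usual proof of Khintchine's inequality. Recursions over block lengths with a
controlled loss at each scale appear in \citet{BrycDembo1996},
\citet{Tsirelson2008} and \citet{MPR2009,MPR2011}. Our contribution is the
induction hypothesis (\ref{claim}), which lets these tools prove the theorem in
one pass.

Section \ref{sec:LLN} states the results, and also comments on Hill's companion
law under physical dependence. Section \ref{sec:concl} concludes, and all proofs
are in Appendix \ref{app:proofs}.\medskip

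Throughout, $\|\cdot\|_q$ is the $\mathcal{L}_q$-norm, $|B|$ is the cardinality of
a set $B$, $\mathbb{N}:=\{1,2,\ldots\}$, and $k_n\ge2$. An \textit{interval} is a
nonempty set of consecutive integers. The probability space is enlarged, when
needed, to carry independent uniform variables. $K$ and $C$ denote finite positive
constants whose values may differ between appearances.

\section{High dimensional moment inequalities and LLN's}\label{sec:LLN}

All variables $x_{i,n,t}$ have mean zero.

\subsection{\texorpdfstring{$\tau$}{tau}-Mixing arrays}

Let $\Lambda_1(\mathbb{R}^l)$ be the set of functions
$f:\mathbb{R}^l\to\mathbb{R}$ with $|f(y)-f(z)|\le\sum_j|y_j-z_j|$, and put
$\F_{i,n}^t:=\sigma(x_{i,n,s}:s\le t)$. For $p\ge1$, a $\sigma$-field $\A$ and an
$\mathbb{R}^l$-valued $X$, define
\begin{align*}
\tau^{(p)}(\A,X)&:=\E\sup_{f\in\Lambda_1(\mathbb{R}^l)}
\left|\E(f(X)\mid\A)-\E f(X)\right|^p,\\
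\tau^{(p)}_{i,n}(m)&:=\max_{1\le l\le n}\ \max_{1\le t\le j_1<\cdots<j_l\le n}
\frac1l\,\tau^{(p)}\left(\F_{i,n}^{t-m},(x_{i,n,j_1},\ldots,x_{i,n,j_l})\right),
\end{align*}
where conditional expectations are computed from a regular conditional law. The
case $p=1$ is due to \citet{DP2004} and the extension to $p>1$ to
\citet{Hill2025}. Admitting indices $j_l>n$ would only strengthen the hypotheses.

We use Hill's assumptions. There are constants $p\ge1$ and
$a,b,c,d,\gamma_1,\gamma_2\in(0,\infty)$ such that, for all $n,m\in\mathbb{N}$ and
$u>0$,
\begin{align}
&\max_{1\le i\le k_n}\tau^{(p)}_{i,n}(m)\le a\exp\{-bm^{\gamma_1}\},\label{mix}\\
&\max_{1\le i\le k_n,\,1\le t\le n}\PP(|x_{i,n,t}|>u)\le d\exp\{-cu^{\gamma_2}\},
\label{tail}\\
&1/\gamma:=1/\gamma_1+1/\gamma_2\le1.\label{gam}
\end{align}
Under these conditions, sums obey the same moment bound as sums of independent
sub-exponential variables.

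\begin{lemma}\label{lm:moment}
Under (\ref{mix})--(\ref{gam}) there is a constant $K$, depending only on
$(a,b,c,d,\gamma_1,\gamma_2,p)$, such that for all $n,r\in\mathbb{N}$
\begin{equation*}
\max_{1\le i\le k_n}\left\|\sum_{t=1}^n x_{i,n,t}\right\|_{2r}\le K\sqrt{r(n+r)}.
\end{equation*}
\end{lemma}

The max-WLLN follows on taking $r$ of order $\ln(k_n)$.

\begin{theorem}[max-WLLN: $\tau^{(p)}$-mixing]\label{thm:main}
Under (\ref{mix})--(\ref{gam}) there is a constant $K$, depending only on
$(a,b,c,d,\gamma_1,\gamma_2,p)$, such that for every $n$
\begin{equation}\label{EM}
\E\M_n\le K\left(\sqrt{\frac{\ln(k_n)}{n}}+\frac{\ln(k_n)}{n}\right).
\end{equation}
In particular, $\ln(k_n)=o(n)$ implies $\M_n\overset{\mathcal{L}_1}{\to}0$, and
$\ln(k_n)=O(n)$ implies $\sqrt n\,\M_n=O_p(\sqrt{\ln(k_n)})$.
\end{theorem}

\begin{remark}
The last sentence of the theorem is Theorem 2.2 of \citet{Hill2025}. The proof is
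organized around the length $r^{1/\gamma_1}$, beyond which a moment of order $2r$
barely detects dependence. Write the length of an interval as
$l=r^{1/\gamma_1}/\eps^3$. If $\eps$ is not small, Minkowski's inequality is
enough. Otherwise we use blocks of length $\eps l$ separated by gaps of length
$\eps^2l$. This costs a factor $1+O(\eps)$, while the induction hypothesis gains a
factor $1+\eps^{(2+1/\gamma_1)/3}$. The gain exceeds the cost because
$\gamma_1>1$.
\end{remark}

\begin{remark}
Lemma \ref{lm:moment} also gives a strong law. With $r=\lceil\ln(nk_n)\rceil$, a
union bound and Markov's inequality yield
$\PP(\M_n>eK\sqrt{r(n+r)}/n)\le k_ne^{-2r}\le n^{-2}$. By the Borel--Cantelli
lemma, $\M_n\to0$ almost surely whenever $\ln(k_n)=o(n)$.
\end{remark}

\begin{example}[\textbf{Necessity of $\gamma\ge1$}]
Take any $\gamma_1,\gamma_2>0$ with $\gamma<1$. Put $q:=n^\gamma$,
$l:=\lfloor q^{1/\gamma_1}\rfloor\le n$ and $k_n:=\lceil e^q\rceil$. Let
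$\xi_{i,n}$ be independent over $i$, equal to each of $\pm1$ with probability
$e^{-q}/2$ and to $0$ otherwise. Set $x_{i,n,t}:=q^{1/\gamma_2}\xi_{i,n}$ for
$1\le t\le l$, and $x_{i,n,t}:=0$ for all other $t$. Then (\ref{tail}) holds with
$c=d=1$. Further, $\tau^{(1)}_{i,n}(m)=0$ for $m\ge l$, while for $m<l$
\begin{equation*}
\tau^{(1)}_{i,n}(m)\le2\max_t\E|x_{i,n,t}|=2q^{1/\gamma_2}e^{-q}
\le Ke^{-q/2}\le Ke^{-m^{\gamma_1}/2}.
\end{equation*}
Thus (\ref{mix}) holds with $p=1$, and $\ln(k_n)=o(n)$. However,
$lq^{1/\gamma_2}\ge n/2$, so
$\PP(\M_n\ge1/2)\ge1-(1-e^{-q})^{k_n}\ge1-1/e$.
\end{example}

\subsection{Physical dependence}

For completeness we record the corresponding law under the dependence measure of
\citet{Wu2005}. It plays no part in the proof of Theorem \ref{thm:main}. Let
$x_{i,n,t}=g_{i,n,t}(\eta_{i,t},\eta_{i,t-1},\ldots)\in\mathcal{L}_p$, with
$\{\eta_{i,t}\}_{t\in\mathbb{Z}}$ iid for each $i$. Let $x'_{i,n,t}(m)$ result from
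replacing $\eta_{i,t-m}$ by an independent copy, and define
\begin{equation*}
\theta^{(p)}_{i,n,t}(m):=\|x_{i,n,t}-x'_{i,n,t}(m)\|_p,\qquad
\bar\Theta^{(p)}_n:=\max_{1\le i\le k_n}\sum_{m=0}^\infty\max_{1\le t\le n}
\theta^{(p)}_{i,n,t}(m).
\end{equation*}

\begin{theorem}[max-WLLN: physical dependence]\label{thm:phys}
Let $p':=\min\{p,2\}$, $\mathcal{B}_p:=2$ for $1<p<2$, and
$\mathcal{B}_p:=\sqrt{p-1}$ for $p\ge2$.\medskip\newline
$a.$ For $p>1$,
$\|\M_n\|_p\le\mathcal{B}_p\,k_n^{1/p}n^{1/p'-1}\bar\Theta^{(p)}_n$.\medskip\newline
$b.$ If $\bar\Theta_n^{(p)}\le Kp^{1/\alpha-1/2}$ for some $\alpha\in(0,2]$, all
$n$ and all $p\ge2$, then $\sqrt n\,\E\M_n=O((\ln k_n)^{1/\alpha})$.
\end{theorem}

\begin{remark}
The proof is the standard martingale projection argument \citep{Wu2005,Wu2007},
and we claim no novelty for it. \citet[Theorem 2.4]{Hill2025} uses $\max_t\sum_m$
where we use $\sum_m\max_t$. The two agree when $g_{i,n,t}$ does not depend on
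$t$, but the former is insufficient in general. If
$x_{i,n,t}=\eta_{i,0}\sim N(0,1)$ for $1\le t\le n$, then
$\sum_m\theta^{(p)}_{i,n,t}(m)$ is a finite constant, yet $\M_n\ge|\eta_{1,0}|$.
\end{remark}

\section{Conclusion}\label{sec:concl}

The max-WLLN for $\tau$-mixing arrays follows from blocking and coupling alone,
once the blocks are averaged over their position and the induction hypothesis is
suitably strengthened. The argument gives a finite sample bound and a strong law,
and it covers exactly the exponents $(\gamma_1,\gamma_2)$ for which the theorem is
true. It does not give a leading term proportional to the long-run standard
deviation, which would be a natural next step.

\appendix
\section{Appendix}

\subsection{Technical proofs}\label{app:proofs}

We use the following fact \citep[Lemma 5]{DP2004}, which is obtained from the
conditional quantile transform.\medskip

\noindent\textbf{Coupling.} \textit{Let $Y$ be an integrable real random variable,
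$\A$ a $\sigma$-field, and $U$ a uniform variable on $[0,1]$ independent of
$\A\vee\sigma(Y)$. There is an $\A\vee\sigma(Y,U)$-measurable $Y^*$, independent
of $\A$ and distributed as $Y$, with $\|Y-Y^*\|_1=\tau^{(1)}(\A,Y)$.}\bigskip

\noindent\textbf{Proof of Lemma \ref{lm:moment}.} Fix $(i,n)$ and drop these
subscripts. Put $\beta:=1/\gamma_1\in(0,1)$, and $S_B:=\sum_{t\in B}x_t$ for
$B\subseteq\{1,\ldots,n\}$. All constants depend only on
$(a,b,c,d,\gamma_1,\gamma_2,p)$. Integrating (\ref{tail}) gives
$\|x_t\|_q\le Cq^{1/\gamma_2}$ for $q\ge1$. Since $1/\gamma_2\le1-\beta$,
\begin{equation}\label{crude}
\|S_B\|_q\le C|B|\,q^{1-\beta}\qquad\text{for } q\ge1.
\end{equation}
Summation belongs to $\Lambda_1(\mathbb{R}^{|B|})$, so Lyapunov's inequality and
(\ref{mix}) give, for $B\subseteq\{t,\ldots,n\}$,
\begin{equation}\label{tauS}
\tau^{(1)}(\F^{t-m},S_B)\le\left(|B|\,ae^{-bm^{\gamma_1}}\right)^{1/p}
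\le C|B|\,e^{-bm^{\gamma_1}/p}.
\end{equation}

\textbf{Step 1 (induction hypothesis).} With $Y'$ an independent copy of $Y$, let
\begin{equation*}
N_r(Y):=\left(\frac{\E(Y-Y')^{2r}}{(2r)!}\right)^{1/(2r)}.
\end{equation*}
This is a seminorm, as one sees by realizing $Y-Y'$ as $Y(\omega)-Y(\omega')$ on
the product space. From $(2r/e)^{2r}\le(2r)!\le(2r)^{2r}$ and Jensen's inequality,
\begin{equation}\label{equiv}
\frac{1}{2r}\|Y\|_{2r}\le N_r(Y)\le\frac er\|Y\|_{2r}\qquad\text{if }\E Y=0.
\end{equation}
Odd moments of $Y-Y'$ vanish. Hence, for independent $Y_1,\ldots,Y_s$, the
multinomial theorem gives
\begin{equation}\label{conv}
N_r(Y_1+\cdots+Y_s)^{2r}=\sum_{r_1+\cdots+r_s=r}\ \prod_{j:\,r_j\ge1}
N_{r_j}(Y_j)^{2r_j},
\end{equation}
where the $r_j$ are nonnegative integers. Let $w(l,r):=\binom{l+r-1}{r}\ge1$ be the
coefficient of $z^r$ in $(1-z)^{-l}$, for $l\in\mathbb{N}$. Multiplying these power
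series shows that
\begin{equation}\label{wconv}
\sum_{r_1+\cdots+r_s=r}\ \prod_{j:\,r_j\ge1}w(l_j,r_j)=w(l_1+\cdots+l_s,r)\le w(l,r)
\qquad\text{if }\textstyle\sum_jl_j\le l.
\end{equation}

We claim that there is a constant $A\ge1$ such that, for every interval
$I\subseteq\{1,\ldots,n\}$ of length $l$ and every $r\in\mathbb{N}$,
\begin{equation}\label{claim}
N_r(S_I)\le\frac{A\,w(l,r)^{1/(2r)}}{1+\eps(l,r)},\qquad\text{where }
\eps(l,r):=\left(\frac{r^\beta}{l}\right)^{1/3}.
\end{equation}
The lemma follows from the case $l=n$, by (\ref{equiv}) and
$w(n,r)\le(e(n+r)/r)^r$.

We prove (\ref{claim}) by induction on $l$, for all $r$ at once. Write
$\eps:=\eps(l,r)$. By (\ref{crude}) and (\ref{equiv}),
$N_r(S_I)\le C_1lr^{-\beta}=C_1\eps^{-3}$. Let $\eps_0\in(0,1)$ be the constant
chosen in Step 4, which does not depend on $A$, and set
$A:=\max\{1,\,C_1(1+\eps_0)\eps_0^{-3}\}$. Then (\ref{claim}) holds whenever
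$\eps\ge\eps_0$, and in particular when $l=1$. From now on let $\eps<\eps_0$, and
assume (\ref{claim}) for all shorter intervals and all orders.\medskip

\textbf{Step 2 (blocking).} Put $h:=\lfloor\eps l\rfloor$ and
$g:=\lfloor\eps^2l\rfloor$. Because $\eps^3l=r^\beta\ge1$ and $\eps<1$, we have
$g\ge1$, $h\ge\eps l/2$, and
\begin{equation}\label{gap}
g/h\le2\eps,\qquad (g+1)^{\gamma_1}\ge(r^\beta/\eps)^{\gamma_1}\ge r/\eps.
\end{equation}
For $u=1,\ldots,h+g$, let $J_u$ be the set of $t\in I$ such that $t+u$ has residue
in $\{0,\ldots,h-1\}$ modulo $h+g$. Each $t\in I$ lies in exactly $h$ of these
sets. Therefore $S_I=h^{-1}\sum_uS_{J_u}$, and
\begin{equation}\label{avg}
N_r(S_I)\le(1+2\eps)\max_uN_r(S_{J_u}).
\end{equation}
Fix $u$. The set $J_u$ consists of intervals $B_1<\cdots<B_s$, with $g$ omitted
indices between neighbors. Their lengths satisfy $l_j\le\eps l$ and
$\sum_jl_j\le l$.\medskip

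\textbf{Step 3 (coupling).} Let $U_1,\ldots,U_s$ be iid uniform and independent of
the array. Apply the coupling to $Y_j:=S_{B_j}$, $\A_j:=\F^{\min B_j-g-1}$ and
$U_j$ to obtain $Y_j^*$. Then $Y_j^*$ is independent of
$\A_j\vee\sigma(U_1,\ldots,U_{j-1})$, and $Y_1^*,\ldots,Y_{j-1}^*$ are measurable
with respect to this $\sigma$-field. So the $Y_j^*$ are independent.

Let $\Delta_j:=Y_j-Y_j^*$. By (\ref{tauS}) and (\ref{gap}),
$\|\Delta_j\|_1\le Cl_je^{-br/(p\eps)}$. By (\ref{crude}),
$\|\Delta_j\|_{4r-1}\le2\|Y_j\|_{4r-1}\le Cl_jr^{1-\beta}$. The Cauchy--Schwarz
inequality now gives
\begin{equation*}
\|\Delta_j\|_{2r}\le\|\Delta_j\|_1^{1/(4r)}\|\Delta_j\|_{4r-1}^{1-1/(4r)}
\le Cl_jr^{1-\beta}e^{-b/(4p\eps)}.
\end{equation*}
Sum over $j$, and use (\ref{equiv}) and $lr^{-\beta}=\eps^{-3}$, to get
\begin{equation}\label{couple}
N_r(S_{J_u})\le N_r(Y_1^*+\cdots+Y_s^*)+C_2\,\eps^{-3}e^{-b/(4p\eps)},
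\end{equation}
where $C_2$ depends on neither $A$ nor $\eps_0$.\medskip

\textbf{Step 4 (closing the induction).} Let $\kappa:=(\eps l)^{(\beta-1)/3}$ and
$\varphi(v):=\ln(1+\kappa v^{-\beta/3})$ for $v>0$. The derivative
$\varphi'(v)=-(\kappa\beta/3)/(v^{1+\beta/3}+\kappa v)$ is negative and
increasing, so $\varphi$ is decreasing and convex. Let $r_1+\cdots+r_s=r$. Since
$l_j\le\eps l$ and $\beta<1$, whenever $r_j\ge1$ we have
\begin{equation*}
\eps(l_j,r_j)=l_j^{(\beta-1)/3}(l_j/r_j)^{-\beta/3}\ge\kappa\,(l_j/r_j)^{-\beta/3}.
\end{equation*}
Jensen's inequality and $\sum_jl_j\le l$ therefore yield
\begin{equation*}
\sum_{j:\,r_j\ge1}\frac{r_j}{r}\ln\left(1+\eps(l_j,r_j)\right)
\ge\sum_{j:\,r_j\ge1}\frac{r_j}{r}\,\varphi\left(\frac{l_j}{r_j}\right)
\ge\varphi\left(\frac lr\right)=\ln\left(1+\eps^{(2+\beta)/3}\right).
\end{equation*}
Each $B_j$ is shorter than $I$, so (\ref{claim}) bounds
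$N_{r_j}(Y_j^*)=N_{r_j}(S_{B_j})$. Insert these bounds in (\ref{conv}). The last
display controls the denominators and (\ref{wconv}) sums the numerators, giving
\begin{equation*}
N_r(Y_1^*+\cdots+Y_s^*)\le\frac{A\,w(l,r)^{1/(2r)}}{1+\eps^{(2+\beta)/3}}.
\end{equation*}
Together with (\ref{avg}), (\ref{couple}) and $A\,w(l,r)^{1/(2r)}\ge1$, this shows
\begin{equation*}
\frac{N_r(S_I)}{A\,w(l,r)^{1/(2r)}}\le(1+2\eps)
\left(\frac{1}{1+\eps^{(2+\beta)/3}}+C_2\,\eps^{-3}e^{-b/(4p\eps)}\right).
\end{equation*}
Because $(2+\beta)/3<1$, the right side equals $1-\eps^{(2+\beta)/3}(1+o(1))$ as
$\eps\to0$. Choose $\eps_0\in(0,1)$, depending only on $(\beta,b,p,C_2)$, so that it
is at most $1-\eps\le1/(1+\eps)$ for all $\eps<\eps_0$. This proves
(\ref{claim}). $\mathcal{QED}$.\bigskip

\noindent\textbf{Proof of Theorem \ref{thm:main}.} Bounding a maximum of $q$-th
powers by their sum gives, for $q\ge1$,
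\begin{equation}\label{max}
\E\M_n\le\|\M_n\|_q\le\frac{k_n^{1/q}}{n}\max_{1\le i\le k_n}
\left\|\sum_{t=1}^nx_{i,n,t}\right\|_q.
\end{equation}
Take $q=2r$ with $r=\lceil\ln(k_n)\rceil\le3\ln(k_n)$. Then
$k_n^{1/q}\le\sqrt e$, and Lemma \ref{lm:moment} gives
$\E\M_n\le K(\sqrt{r/n}+r/n)$, hence (\ref{EM}). The right side of (\ref{EM})
tends to zero if $\ln(k_n)=o(n)$. It is $O(\sqrt{\ln(k_n)/n})$ if $\ln(k_n)=O(n)$,
and Markov's inequality gives the last assertion. $\mathcal{QED}$.\bigskip

\noindent\textbf{Proof of Theorem \ref{thm:phys}.} Fix $(i,n)$ and drop these
subscripts on $x$, $\eta$ and $\theta$. Put $S:=\sum_{t=1}^nx_t$,
$\mathcal{G}_s:=\sigma(\eta_s,\eta_{s-1},\ldots)$ and
$P_sY:=\E(Y\mid\mathcal{G}_s)-\E(Y\mid\mathcal{G}_{s-1})$. Backward martingale
convergence and the zero-one law give $S=\sum_{s\le n}P_sS$ in $\mathcal{L}_p$. We
have $P_sx_t=\E(x_t-x_t'(t-s)\mid\mathcal{G}_s)$ for $s\le t$, and $P_sx_t=0$ for
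$s>t$. Hence
$\|P_sS\|_p\le\sum_{t=\max\{s,1\}}^n\theta_t^{(p)}(t-s)$, so that
\begin{equation*}
\sup_s\|P_sS\|_p\le\bar\Theta_n^{(p)}\qquad\text{and}\qquad
\sum_s\|P_sS\|_p\le n\bar\Theta_n^{(p)}.
\end{equation*}
Any martingale differences $D_s$ satisfy
$\|\sum_sD_s\|_p\le\mathcal{B}_p(\sum_s\|D_s\|_p^{p'})^{1/p'}$, by \citet{vBE1965}
for $1<p<2$ and by \citet{Rio2009} for $p\ge2$. Thus
$\|S\|_p\le\mathcal{B}_pn^{1/p'}\bar\Theta_n^{(p)}$, and (\ref{max}) with $q=p$
proves ($a$). For ($b$), apply ($a$) with $p=\max\{2,\ln(k_n)\}$, for which
$k_n^{1/p}\le e$. $\mathcal{QED}$.

\end{document}
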